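# Singular-Gain Pose Filters on $\mathbb{SE}(3)$ Reproduce Isotropic Matrix Fisher Diffusion Noise in the Wide-Band Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic and stochastic pose filters of Hashim, Brown and McIsaac have a gain that is infinite when the estimated and reconstructed attitudes differ by a half-turn. This paper studies them when the reconstruction carries continuous, stationary, ergodic noise of full support whose correlation time tends to zero. The deterministic filter does not average this noise. Its attitude error approaches a sweeping process that depends on neither the gains nor the velocity measurements. For Langevin diffusion noise with a matrix Fisher law, the limiting error is an independent copy of the current measurement error. Among Langevin noises with smooth positive density, this independence characterizes the matrix Fisher family. For isotropic matrix Fisher noise, the stochastic filter has the same limit at every tuning, and the limiting root mean square position error of both filters is at least proportional to the distance from the inertial origin.

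## 1. Introduction

A complementary filter estimates the pose of a rigid body by fusing velocity measurements with a pose reconstructed from vector measurements [2]. The reconstruction is noisy, and the filter is meant to remove its fast fluctuations. The shorter the correlation time of the noise, the better this should work.

The classical filter is slow near attitude errors of $180^\circ$, and gains that become infinite there have been proposed as a remedy [3]. Hashim, Brown and McIsaac [1] use such a gain in a deterministic and a stochastic filter on $\mathbb{SE}(3)$, both of which feed back the Rodrigues vector of the measured error. Their simulations use a noisy reconstruction, whereas their proofs identify it with the true pose. This raises a question: *how much wide-band noise in the reconstruction do these filters remove?*

Berkane and Tayebi [4] study bounded regularizations of such gains and their robustness to small attitude measurement errors. Barrau and Bonnabel [5] give conditions under which discrete-time invariant filters have a stationary error law. Neither result determines the wide-band limit of a singular-gain filter. The limit found here is a sweeping process in the sense of Moreau [6]. Its closest probabilistic relatives are the Brownian earthworm models [7, 8], where objects on a flat torus are pushed by a Brownian motion and the stationary law of one object is uniform.

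The mechanism is geometric. The singular gain keeps the estimated quaternion in the hemisphere centered at the measured quaternion. When the measurement moves quickly, the boundary of this hemisphere pushes the estimate, and the other terms of the filter have no time to act. As the correlation time tends to zero at a fixed noise level, the following is proved.

1. For continuous, stationary, ergodic noise of full support, the deterministic filter has a nondegenerate limit that is independent of its gains (Theorem 1).
2. For Langevin noise, the limit is independent of the current measurement error if and only if the noise law is matrix Fisher. It then has exactly that law (Theorem 2).
3. The stochastic filter approaches the same limit as its gains grow. For isotropic matrix Fisher Langevin noise it has this limit at every tuning, and its position error obeys an explicit lower bound (Theorem 3).

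Section 2 fixes notation. Section 3 describes the filters, the noise and the sweeping process. Section 4 contains the main results, Section 5 an example, and Section 6 the conclusion. Two lemmas are proved in Appendix A.

## 2. Mathematical Notation and Background

The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. A pose $\boldsymbol T\in\mathbb{SE}(3)$ has attitude $R$ and position $P$. For $\xi=(\xi_\Omega,\xi_V)\in\mathbb R^6$, with $[\cdot]_\times$ the cross-product matrix,

$$
\boldsymbol T=\begin{bmatrix}R&P\\0&1\end{bmatrix},\qquad
[\xi]_\wedge=\begin{bmatrix}[\xi_\Omega]_\times&\xi_V\\0&0\end{bmatrix},\qquad
\mathbf{Ad}_{\boldsymbol T}=\begin{bmatrix}R&0\\ [P]_\times R&R\end{bmatrix}.
$$

As in [1], $\|R\|_I=\frac14\mathrm{Tr}(\mathbf I_3-R)$ and $[\boldsymbol\Upsilon_a(R)]_\times=\frac12(R-R^\top)$.

The unit quaternions form $\mathbb S^3\subset\mathbb R^4$, and vectors of $\mathbb R^3$ are treated as pure quaternions. The covering map $\mathcal R:\mathbb S^3\to\mathbb{SO}(3)$ is given by $\mathcal R(q)a=qaq^{-1}$. If $yq^{-1}=c+v$ has scalar part $c$ and vector part $v$, and $\tilde R=\mathcal R(yq^{-1})$, then

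$$
c=\langle y,q\rangle,\qquad vq=y-cq,\qquad \|\tilde R\|_I=|v|^2\le\min\{1,|y-q|\},\qquad \boldsymbol\Upsilon_a(\tilde R)=2cv. \tag{1}
$$

The Rodrigues vector of $\tilde R$ is $\rho=v/c$. Half-turns correspond to $c=0$.

A *matrix Fisher* law has density proportional to $\exp\mathrm{Tr}(F^\top R)$, where $F\in\mathbb R^{3\times3}$. It is *isotropic* if $F=\kappa\mathbf I_3$ with $\kappa>0$. The matrix Fisher densities lift to exactly the densities on $\mathbb S^3$ proportional to $\exp(y^\top Ay)$ with $A$ symmetric [9].

The Funk transform $\mathcal F\phi(q)$ is the mean of $\phi$ over $\mathbb S^3\cap q^\perp$. It is self-adjoint, annihilates odd functions, and multiplies spherical harmonics of degree $2l$ by $(-1)^l/(2l+1)$. In particular, it gains one Sobolev derivative.

## 3. Problem Formulation in Stochastic Sense

The true pose obeys $\dot{\boldsymbol T}=\boldsymbol T[\mathcal Y]_\wedge$ with a fixed, locally bounded velocity $\mathcal Y=(\Omega,V)$. The filter receives a measured velocity $\mathcal Y_m=(\Omega_m,V_m)$ and a reconstructed pose $(R_y,P_y)$. Put $\tilde R=R_y\hat R^\top=\mathcal R(c+v)$ and $\tilde P=P_y-\tilde R\hat P$. Using (1), both filters of [1] take the form

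$$
\begin{aligned}
\dot{\hat{\boldsymbol T}}&=\hat{\boldsymbol T}[\mathcal Y_m-\hat b]_\wedge+[\xi]_\wedge\hat{\boldsymbol T},\qquad \xi_V=k\tilde R^\top\tilde P,\\
\xi_\Omega&=\big(2k\mathbf I_3+\mathrm{diag}\,\hat\sigma\big)\rho+\big(k+k_wk_p(\hat\sigma_1+\hat\sigma_2+\hat\sigma_3)\big)\boldsymbol\Upsilon_a(\tilde R),\\
\dot{\hat b}&=-\gamma\,\mathbf{Ad}_{\hat{\boldsymbol T}}^\top\begin{bmatrix}|v|^2\boldsymbol\Upsilon_a(\tilde R)\\4|\tilde P|^j\tilde R^\top\tilde P\end{bmatrix}-k_b\gamma\hat b,\\
\dot{\hat\sigma}_i&=\bar\pi\big(|v|^2v_i^2+k_wk_p|v|^2|\boldsymbol\Upsilon_a(\tilde R)|^2-k_\sigma\hat\sigma_i\big),\qquad i=1,2,3.
\end{aligned}\tag{2}
$$

All gains are positive. The *stochastic filter* has $k=k_wk_p/\varepsilon$ and $j=2$. Its other three covariance estimates do not affect the pose and are omitted. The *deterministic filter* has $k=k_wk_p$, $j=0$, and $\hat\sigma\equiv0$ in place of the last equation.

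**Assumption 1.** The noise $(N(s))_{s\in\mathbb R}$ is a stationary ergodic process on $\mathbb{SO}(3)$ with continuous paths. Its restriction to $[0,1]$ has full support in $C([0,1],\mathbb{SO}(3))$.

Let $Y$ be a continuous lift of $N$ to $\mathbb S^3$, and let $\tau>0$ be the correlation time.

**Assumption 2.** For each $\tau$, $R_y(t)=\mathcal R(y_\tau(t))R(t)$ with $y_\tau$ locally Lipschitz, and the signals $\mathcal Y_m,P_y$ are measurable and locally bounded. Almost surely, for every $T$,

$$
\lim_{\tau\to0}\sup_{0\le t\le T}|y_\tau(t)-Y(t/\tau)|=0,\qquad
\limsup_{\tau\to0}\int_0^T\big(|\mathcal Y_m|^2+|P_y|^4\big)dt<\infty .
$$

The initial filter state is independent of $\tau$, $\hat\sigma(0)=0$, and $\tilde R(0)$ is not a half-turn.

If $Y$ is locally Lipschitz, one can take $y_\tau(t)=Y(t/\tau)$. Otherwise $y_\tau$ is any sufficiently fine smoothing, in the manner of Wong and Zakai. The integral condition allows exact signals, constant biases, and stationary wide-band noise with finite fourth moment.

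Assumption 1 covers the SVD reconstruction of [1] for a body at rest, when the two measured directions carry constant biases and nondegenerate Ornstein–Uhlenbeck noise. Indeed, the measured pair never meets the set of collinear pairs, which has codimension two. Off that set the reconstruction is smooth and rotation-equivariant.

It also covers the following analogue of Ornstein–Uhlenbeck noise on the group.

**Definition 1.** Let $f$ be a smooth, positive, even probability density on $\mathbb S^3$. *Langevin noise* with density $f$ is $N=\mathcal R(Y)$, where $Y$ is the stationary diffusion with generator

$$
\mathcal A\phi=\frac1{2f}\,\mathrm{div}(f\nabla\phi).
$$

**Definition 2.** Let $y:[a,b]\to\mathbb S^3$ be continuous and let $\eta,\delta\in[0,\frac14]$. A continuous path $q:[a,b]\to\mathbb S^3$ of bounded variation is an *$(\eta,\delta)$-sweep* of $y$ if there are finite, nonnegative, nonatomic measures $\ell,\beta$ with $\beta[a,b]\le\eta$ such that

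$$
\langle q,y\rangle\ge-\eta,\qquad \langle q,y\rangle\,d\ell\le\eta\,d\ell+d\beta,\qquad |dq-y\,d\ell|\le\delta\,d\ell+d\beta . \tag{3}
$$

A $(0,0)$-sweep is called *exact*. An exact sweep stays in the hemisphere centered at $y$ and moves only when the boundary pushes it.

Let $n(y)$ be the least number of intervals into which $[a,b]$ can be divided so that, on each, $y$ stays within $60^\circ$ of some fixed unit vector. Let $d(y)$ be the diameter of the set of endpoints of all exact sweeps of $y$.

**Lemma 1.** *Let $g$ be smooth, positive on $(-\infty,0)$ and zero on $[0,\infty)$. From every point of the closed hemisphere centered at $y(a)$ there starts a unique exact sweep. It is the uniform limit, as $m\to\infty$, of the solutions from that point of*

$$
\dot q=m\,g(c)\,(y-cq),\qquad c=\langle y,q\rangle . \tag{4}
$$

*The distance between two exact sweeps is nonincreasing. For every $(\eta,\delta)$-sweep $q$ and every exact sweep $p$,*

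$$
|q(b)-p(b)|\le d(y)+20\,n(y)\,(\sqrt\eta+\delta). \tag{5}
$$

For an integer $L\ge1$, write $d_L(s)$ and $n_L(s)$ for $d$ and $n$ of the path $Y|_{[s-L,s]}$.

**Lemma 2.** *Under Assumption 1, $d_L(s)\to0$ almost surely as $L\to\infty$, and $Y$ has exactly one exact sweep $p$ defined on all of $\mathbb R$. The process*

$$
S(s)=\mathcal R(p(s))
$$

*is a stationary function of the past of $N$, and $S(0)$ has full support in $\mathbb{SO}(3)$. For Langevin noise there are $C,\lambda>0$ such that*

$$
\mathbb E\,n_L(0)\le CL,\qquad \mathbb E\,d_L(0)\le Ce^{-\lambda L}. \tag{6}
$$

## 4. Wide-Band Limit of the Complementary Filters on $\mathbb{SE}(3)$

Let $q$ be the continuous lift of the true attitude error $\hat RR^\top$ with $\langle y_\tau(0),q(0)\rangle>0$. Set

$$
z=\hat R^\top\hat P,\qquad \delta_\tau(t)=\frac1{2k}\max_{i,l}|\hat\sigma_i(t)-\hat\sigma_l(t)|.
$$

**Lemma 3.** *Under Assumptions 1 and 2, the following hold almost surely for either filter. The solution exists for all $t\ge0$, with $\langle y_\tau,q\rangle>0$. The function $z$ stays bounded in $H^1(0,T)$ as $\tau\to0$. For every $L$ and $T$ there are random numbers $\eta_\tau\to0$ such that*

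$$
|q(t)-p(t/\tau)|\le d_L(t/\tau)+20\,n_L(t/\tau)\big(\delta_\tau(t)+\eta_\tau\big),\qquad L\tau\le t\le T. \tag{7}
$$

**Proof.** Work first on the maximal interval where the solution exists with $c>0$. By (2), $\hat\sigma$ is nonnegative, bounded and Lipschitz, uniformly in $\tau$.

Put $\tilde z=R_y^\top P_y-z$. Then $\tilde R^\top\tilde P=\hat R\tilde z$, and the singular term $\xi_\Omega$ cancels from the equation for $z$:

$$
\begin{aligned}
\dot z&=-(\Omega_m-\hat b_\Omega)\times z+V_m-\hat b_V+k\tilde z,\\
\dot{\hat b}_V&=-4\gamma|\tilde z|^j\tilde z-k_b\gamma\hat b_V,\\
\dot{\hat b}_\Omega&=-\gamma|v|^2\hat R^\top\boldsymbol\Upsilon_a(\tilde R)+4\gamma|\tilde z|^j\,z\times\tilde z-k_b\gamma\hat b_\Omega .
\end{aligned}
$$

Consider the potential function $W=1+\frac4{j+2}|z|^{j+2}+\frac1{2\gamma}|\hat b_V|^2$. Its derivative satisfies

$$
\dot W\le4|z|^{j+1}(|V_m|+k|P_y|)+4|\hat b_V|\,\big||z|^jz+|\tilde z|^j\tilde z\big| .
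$$

Since $|z+\tilde z|=|P_y|$, the last factor is at most $C|P_y|(|z|^j+|P_y|^j)$. For $j\in\{0,2\}$ this gives

$$
\dot W\le C(1+|V_m|+|P_y|^3)W .
$$

Gronwall's inequality bounds $z$ and $\hat b_V$, and integration then bounds $\hat b_\Omega$. These bounds on $[0,T]$ are uniform for small $\tau$, so $\dot z$ is bounded in $L^2(0,T)$.

The attitude error obeys $\dot q=\frac12\big(\xi_\Omega+\hat R(\Omega_m-\hat b_\Omega-\Omega)\big)q$. Put

$$
\bar k=k+\tfrac12\min_i\hat\sigma_i,\qquad D=\mathrm{diag}\,\hat\sigma-(\min_i\hat\sigma_i)\mathbf I_3\succeq0 .
$$

By (1),

$$
\dot q=\frac{\bar k}{c}\,y_\tau+\frac{(Dv)q}{2c}+r, \tag{8}
$$

where $r$ is bounded on $[0,T]$ for each $\tau$ and stays bounded in $L^2(0,T)$ as $\tau\to0$. Since $\langle(Dv)q,y_\tau\rangle=v^\top Dv\ge0$,

$$
\dot c\ge k/c-|\dot y_\tau|-|r| .
$$

Thus, for each $\tau$, $c$ stays away from zero on bounded intervals, and the solution is global.

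On $[t-L\tau,t]$, take $d\ell=(\bar k/c)\,dt$ and $d\beta=(\bar k+|r|)\,dt$. The mass of $\beta$ is $O(\sqrt\tau)$, uniformly in $t\le T$. The middle term of (8) contributes at most $\delta_\tau\,d\ell$, and $\delta_\tau$ varies by $O(\tau)$ over this window.

Hence (3) holds for the path $Y(\cdot/\tau)$ with parameters $(\eta',\delta_\tau(t)+\eta')$, where $\eta'\to0$ uniformly in $t$. If both parameters are at most $\frac14$, (5) gives (7) with $\eta_\tau=\eta'+\sqrt{\eta'}$. Otherwise (7) holds because its left side is at most $2$. ∎

### 4.1 Nonlinear Deterministic Pose Filter

**Theorem 1.** *Let Assumptions 1 and 2 hold. For the deterministic filter with any positive gains, and for every $t>0$,*

$$
\lim_{\tau\to0}\mathbb E\,\big\|\hat R(t)R(t)^\top S(t/\tau)^\top\big\|_I=0 . \tag{9}
$$

*Consequently $(R_yR^\top,\hat RR^\top)(t)$ converges in law to $(N(0),S(0))$.*

**Proof.** Define

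$$
\Theta(\delta)=\inf_{L\ge1}\mathbb E\min\{1,\;d_L(0)+20\,n_L(0)\,\delta\}. \tag{10}
$$

Lemma 2 and dominated convergence give $\Theta(\delta)\to\Theta(0)=0$ as $\delta\downarrow0$.

The law of $(d_L,n_L)(t/\tau)$ does not depend on $\tau$, so $n_L(t/\tau)\eta_\tau\to0$ in probability. By (1) and (7), the upper limit of the expectation in (9) is at most $\Theta(\delta)$ whenever $\limsup_{\tau\to0}\delta_\tau(t)\le\delta$ almost surely. For the deterministic filter, $\delta_\tau\equiv0$. The last assertion follows from Assumption 2 and the stationarity of $(N,S)$. ∎

Since $S(0)$ has full support, the limiting error is nonzero even with a perfect gyroscope. The next theorem identifies its law.

**Theorem 2.** *Let $N$ be Langevin noise with density $f$. Then $S(0)$ and $N(0)$ are independent if and only if $N(0)$ has a matrix Fisher law. In that case $S(0)$ has the same law as $N(0)$.*

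**Proof.** *Sufficiency.* Let $f(y)\propto\exp(y^\top Ay)$. Drive (4) by $Y$. The resulting diffusion on $\mathbb S^3\times\mathbb S^3$ has generator

$$
\mathcal L_m=\mathcal A_y+m\,g(c)\,(y-cq)\cdot\nabla_q .
$$

Set

$$
w_m(c)=\exp\Big(-2m\int_c^1g\Big),\qquad G_m(y,q)=f(y)f(q)\,w_m(c).
$$

Since $w_m'=2mg\,w_m$ and $\nabla_qc=y-cq$,

$$
\mathcal L_m^*G_m=\tfrac12f(q)\,\mathrm{div}_y\big(f(y)\nabla_yw_m\big)-\tfrac12f(y)\,\mathrm{div}_q\big(f(q)\nabla_qw_m\big).
$$

The Laplacians of $w_m(c)$ in $y$ and in $q$ are equal, so they cancel. The remaining terms give

$$
\begin{aligned}
\mathcal L_m^*G_m&=f(y)f(q)\,w_m'(c)\,\big[y^\top A(q-cy)-q^\top A(y-cq)\big]\\
&=f(y)f(q)\;c\,w_m'(c)\,\big(q^\top Aq-y^\top Ay\big).
\end{aligned}\tag{11}
$$

The symmetry of $A$ has produced a factor $c$, which vanishes where $w_m'$ concentrates. The variable $c$ has bounded density under the uniform measure, so integration by parts yields

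$$
\|\mathcal L_m^*G_m\|_{L^1}\le C\int_{-1}^0|c|\,w_m'(c)\,dc\le C\int_{-1}^0w_m(c)\,dc\longrightarrow0 .
$$

The semigroup $\mathcal P^m_s$ of $\mathcal L_m$ preserves smooth functions, because it comes from a stochastic differential equation with smooth coefficients on a compact manifold. For smooth $\Phi$, therefore,

$$
\Big|\int(\mathcal P_s^m\Phi-\Phi)\,G_m\Big|\le s\,\|\Phi\|_\infty\|\mathcal L_m^*G_m\|_{L^1}\longrightarrow0 .
$$

By Lemma 1 and dominated convergence, the probability density

$$
G(y,q)=2f(y)f(q)\,\mathbf 1_{\{\langle y,q\rangle\ge0\}} \tag{12}
$$

is invariant for the pair formed by $Y$ and an exact sweep. Its first marginal is $f$.

Start this pair with law $G$ at time $-L$. At time $0$ it still has law $G$, and its second component is within $d_L(0)$ of $p(0)$. Letting $L\to\infty$ shows that $(Y(0),p(0))$ has density $G$. Since $f$ is even, the image of $G$ on $\mathbb{SO}(3)^2$ is the product of two copies of the law of $N(0)$.

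*Necessity.* Suppose that $N(0)$ and $S(0)$ are independent, and let $\nu$ be the even lift of the law of $S(0)$. Then $\langle Y(0),p(0)\rangle>0$ almost surely. The law of $(Y(0),p(0))$ is invariant under a common change of sign, so it equals

$$
2f(y)\,\mathbf 1_{\{c>0\}}\,dy\,\nu(dq).
$$

On $M=\{(y,q):c=0\}$, let $X$ generate the rotations

$$
(y,q)\mapsto(y\cos\theta+q\sin\theta,\;q\cos\theta-y\sin\theta). \tag{13}
$$

Given $\phi\in C^\infty(M)$ and a smooth cutoff $\chi$ supported in $(-1,1)$ and equal to $1$ near $0$, define

$$
\Phi(y,q)=\chi(c)\,\phi\Big(y,\frac{q-cy}{\sqrt{1-c^2}}\Big).
$$

On $M$ one has $y\cdot\nabla_q\Phi=0$ and $q\cdot\nabla_y\Phi=X\phi$. The first identity removes the $d\ell$ term from Itô's formula. Stationarity then gives $\mathbb E\,\mathcal A_y\Phi(Y(0),p(0))=0$.

Apply the divergence theorem on each hemisphere, whose inward normal is $q$. With $d_qy$ the uniform probability on $\mathbb S^3\cap q^\perp$, this gives

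$$
\int_MX\phi\;d\Lambda=0,\qquad \Lambda=f(y)\,d_qy\,\nu(dq).
$$

Thus $\Lambda$ is invariant under (13). Taking $\theta=\pi/2$ shows that its two marginals agree:

$$
(\mathcal Ff)\,\nu=f\,\mathcal F\nu .
$$

The function $\mathcal Ff$ is smooth and positive, and $\mathcal F$ gains a derivative. Iterating this identity shows that $\nu$ has a smooth density $f_1$.

The uniform measure on $M$ is invariant under (13), so the function $f(y)f_1(q)$ is invariant too. In particular, $f(y)f_1(q)=f(q)f_1(y)$ for orthogonal $y,q$. Any two points are orthogonal to a common third, so $f_1/f$ is constant and $f_1=f$.

The last step is Gleason's argument for continuous frame functions [10]. Put $U=\log f$. The sum of $U$ over an orthonormal basis is unchanged when two basis vectors rotate in their plane. Such rotations generate $\mathbb{SO}(4)$ and $U$ is even, so the sum is the same for all bases.

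Averaging over the bases that contain a given vector shows that $U+3\mathcal FU$ is constant. The multiplier $1+3(-1)^l/(2l+1)$ vanishes only for $l=1$. Hence $U$ has only harmonics of degrees $0$ and $2$, and is a quadratic form. ∎

### 4.2 Nonlinear Stochastic Pose Filter

Unequal covariance estimates tilt the direction of the push in (8). The tilt is small at high gain. For isotropic noise it will be shown to vanish in the limit.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and consider the stochastic filter with any positive gains.*

*1) For every $t>0$,*

$$
\limsup_{\tau\to0}\mathbb E\,\big\|\hat R(t)R(t)^\top S(t/\tau)^\top\big\|_I\le\Theta\Big(\frac{\varepsilon}{2k_wk_pk_\sigma}\Big),
$$

*where $\Theta$, defined in (10), depends only on the law of $N$ and tends to zero at zero.*

*2) Let $N$ be Langevin noise with an isotropic matrix Fisher law. Put $\bar x=\mathbb E\|N(0)\|_I$ and $\mu=1-\frac43\bar x$. Then, for every $t>0$, (9) holds and $(R_yR^\top,\hat RR^\top)(t)$ converges in law to two independent copies of $N(0)$. Almost surely, for every $T>0$,*

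$$
\lim_{\tau\to0}\frac1T\int_0^T\|\hat RR^\top\|_I\,dt=\bar x, \tag{14}
$$

$$
\liminf_{\tau\to0}\int_0^T|\hat P-P|^2dt\ \ge\ (1-\mu^2)\int_0^T|P|^2dt . \tag{15}
$$

*Part 2 also holds for the deterministic filter.*

**Proof.** Let $\psi_{il}(c+v)=|v|^2(v_i^2-v_l^2)$. By (2),

$$
\frac d{dt}(\hat\sigma_i-\hat\sigma_l)=\bar\pi\big(\psi_{il}(y_\tau q^{-1})-k_\sigma(\hat\sigma_i-\hat\sigma_l)\big). \tag{16}
$$

Since $|\psi_{il}|\le1$, we have $\delta_\tau\le1/(2kk_\sigma)$. Part 1 now follows from the proof of Theorem 1.

For part 2, Birkhoff's theorem is used in the following form. If $Z$ is an integrable stationary function of $N$, then almost surely

$$
\int_a^bZ(t/\tau)\,\phi_\tau(t)\,dt\longrightarrow\mathbb EZ(0)\int_a^b\phi(t)\,dt \tag{17}
$$

for all $0\le a<b$ and all $\phi_\tau$ converging uniformly to a continuous $\phi$. Only countably many $Z$ are needed, so one realization can be fixed for all of them.

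By (12) and isotropy, the vector part of $Y(0)p(0)^{-1}$ has a rotation-invariant law. Hence $\mathbb E\,\psi_{il}(Y(0)p(0)^{-1})=0$.

Every sequence $\tau\to0$ has a subsequence along which $\hat\sigma$ converges uniformly on $[0,T]$. Let $\delta$ be the corresponding limit of $\delta_\tau$. Integrate (16) and replace $y_\tau q^{-1}$ by $(Yp^{-1})(t/\tau)$. Since $\psi_{il}$ is Lipschitz, (7), (17) and (6) give

$$
\delta(b)\le\delta(a)+C\int_a^b\big(e^{-\lambda L}+L\,\delta(t)\big)\,dt
$$

for every $L\ge1$, with $C$ independent of $L,a,b$. If $\delta(a)=0$, Gronwall's inequality yields

$$
\delta(b)\le C(b-a)\,e^{-L(\lambda-C(b-a))}.
$$

Letting $L\to\infty$ gives $\delta(b)=0$ whenever $b-a<\lambda/C$. As $\delta(0)=0$, finitely many steps show that $\delta\equiv0$.

Thus $\delta_\tau\to0$ uniformly on $[0,T]$. This is also trivially true for the deterministic filter, and the rest of the proof applies to both. The proof of Theorem 1 gives (9), and Theorem 2 gives the limit law. Integrating (7), and letting first $\tau\to0$ and then $L\to\infty$, gives

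$$
\int_0^T|q(t)-p(t/\tau)|\,dt\longrightarrow0 .
$$

Together with (17) and Theorem 2, this proves (14).

Finally, $\hat P=\mathcal R(q)Rz$, and $\mathbb ES(0)=\mathbb EN(0)=\mu\mathbf I_3$. By Lemma 3, every sequence $\tau\to0$ has a subsequence along which $Rz$ converges uniformly to some $\zeta$. Along it, (17) gives

$$
\int_0^T|\hat P-P|^2dt\longrightarrow\int_0^T\big(|\zeta|^2-2\mu\langle P,\zeta\rangle+|P|^2\big)dt .
$$

The integrand equals $|\zeta-\mu P|^2+(1-\mu^2)|P|^2$, which proves (15). ∎

**Remark 1.** Remark 1 of [1] states that the error vanishes as the gains tend to infinity. In the setting of part 2, the wide-band attitude error has the same law at every tuning, so that conclusion does not extend to this limit.

**Remark 2.** The limit is taken at a fixed noise level, and no rate in $\tau$ is claimed. The mechanism uses large excursions of the noise. These are rare for an accurate sensor, which may therefore need an extremely small $\tau$ to show the effect. Continuity of the noise is also essential to the proofs: independent samples held between sampling instants are not covered. The theorems thus make no claim about the particular simulations in [1].

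## 5. Example

For $F=\kappa\mathbf I_3$, the normalizing constant is $e^\kappa(I_0(2\kappa)-I_1(2\kappa))$, where $I_0,I_1$ are modified Bessel functions. Differentiating in $\kappa$ gives the limit in (14):

$$
\bar x=1-\frac{I_1(2\kappa)}{4\kappa\,\big(I_0(2\kappa)-I_1(2\kappa)\big)} .
$$

Suppose that one landmark at $\mathrm v^{\mathcal I}$ is measured exactly in the body frame. The reconstruction of [1] then has error

$$
P_y-P=(\mathbf I_3-R_yR^\top)(\mathrm v^{\mathcal I}-P),
$$

whose limiting mean square is $2(1-\mu)|\mathrm v^{\mathcal I}-P|^2$. This depends on the distance to the landmark, whereas (15) depends on the distance to the origin.

Take $\kappa=5$, so that $\bar x\approx0.077$ and $\mu\approx0.897$. Let the body be $1$ m from the landmark and $100$ m from the origin. In the wide-band limit, the unfiltered position has root mean square error about $0.45$ m. The filtered position has root mean square error at least $44$ m, whatever the gains.

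For comparison, classical averaging shows that a bounded gain does remove this noise.

**Proposition 1.** *Let $R_y$ be as in part 2 of Theorem 3, and let $h$ be positive and Lipschitz on $[0,1]$. Consider*

$$
\dot{\hat R}=\hat R[\Omega]_\times+h(\|\tilde R\|_I)\,[\boldsymbol\Upsilon_a(\tilde R)]_\times\hat R
$$

*with $\|\hat R(0)R(0)^\top\|_I<1$. Then $\lim_{t\to\infty}\lim_{\tau\to0}\|\hat R(t)R(t)^\top\|_I=0$ almost surely.*

**Proof.** The equation $\dot q=h(1-c^2)\,c\,(y_\tau-cq)$ has a bounded Lipschitz right side. By Arzelà–Ascoli and Birkhoff's theorem, $q$ converges locally uniformly to the solution of the equation averaged over $f$.

Write this solution as $\cos a+u\sin a$, with $u$ a pure unit quaternion, and put $s=\langle y,-\sin a+u\cos a\rangle$. Then

$$
\dot a=\int h(1-c^2)\,cs\,f(y)\,dy,\qquad f(y)\propto\exp\big(4\kappa(c\cos a-s\sin a)^2\big).
$$

For $0<a<\pi/2$, the reflection $s\mapsto-s$ strictly increases $f$ wherever $cs>0$. Hence $\dot a$ is a strictly negative continuous function of $a$ on this interval, and $a\to0$. ∎

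## 6. Conclusion

Under continuous, stationary, ergodic noise of full support, the singular gain turns the deterministic filter of [1] into a sweeping process in the wide-band limit. For matrix Fisher Langevin noise, the limiting attitude error is an independent copy of the measurement error, and no other Langevin noise has this property. The stochastic filter has the same limit when this noise is isotropic. For other noise it has only been shown to approach the sweeping process as its gains grow, and its exact limit at finite gains is left open.

## Appendix A

**Proof of Lemma 1.** The method is the classical one for sweeping processes and reflection in convex sets [6, 11, 12]. It is given here to obtain the explicit bound (5).

Write $n=n(y)$. On an interval where $\langle y,e\rangle\ge\frac12$ for a unit vector $e$, (3) implies

$$
|q(t)-q(s)|\ge\langle q(t)-q(s),e\rangle\ge\tfrac14\ell[s,t]-\beta[s,t]. \tag{18}
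$$

Summing over the $n$ intervals gives $\ell[a,b]\le9n$.

For two $(\eta,\delta)$-sweeps $q,q'$ with difference $\Delta$, (3) gives $\frac12d|\Delta|^2\le dm_1+|\Delta|\,dm_2$, where

$$
m_1=2\eta(\ell+\ell')+\beta+\beta',\qquad m_2=\delta(\ell+\ell')+\beta+\beta' .
$$

The square-root form of Gronwall's inequality yields

$$
|\Delta(t)|\le\big(|\Delta(a)|^2+2m_1[a,b]\big)^{1/2}+m_2[a,b]\le|\Delta(a)|+18n(\sqrt\eta+\delta). \tag{19}
$$

For $\eta=\delta=0$, this proves uniqueness and the monotonicity of distances.

For existence, fix $0<\eta\le\frac1{12}$ and choose $h>0$ such that $|y(u)-y(t)|\le\eta$ whenever $|u-t|\le h$. Suppose that the solution of (4) first reaches $c=-3\eta$ at time $t$. Let $s$ be the later of $t-h$ and the last earlier time at which $c=-\eta$.

On $[s,t]$, the function $u\mapsto\langle q(u),y(t)\rangle$ increases at rate at least $\frac m2\min_{[-3\eta,-\eta]}g$, and it ends at $-3\eta$. If $c(s)=-\eta$, it starts at or above $-2\eta$, a contradiction. Otherwise $s=t-h$, which is impossible for large $m$.

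The solutions of (4) are therefore $(\eta_m,\eta_m)$-sweeps with $\eta_m\to0$, $d\ell=mg(c)\,dt$ and $\beta=0$. By (19) they converge uniformly. By (18), the distribution functions of their measures $\ell$ are equicontinuous, so they converge uniformly along a subsequence. Passing to the limit in (3) gives an exact sweep.

Finally, an $(\eta,\delta)$-sweep starts within $2\eta$ of the hemisphere. Comparing it by (19) with the exact sweep from the nearest point of the hemisphere proves (5). ∎

**Proof of Lemma 2.** *A synchronizing loop.* Complete $e\in\mathbb S^3$ to an orthonormal basis $e,e_1,e_2,e_3$. Let $y=e\cos\theta+e_i\sin\theta$, where $\theta$ runs

$$
0\to\pi/2\to-\pi/2\to0 .
$$

An exact sweep changes only its component in the plane of $e$ and $e_i$. If this component is nonzero, its polar angle starts in $[-\pi/2,\pi/2]$. The first leg makes the angle nonnegative, the second makes it zero, and the third leaves it unchanged.

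Performing this for $i=1,2,3$ gives a Lipschitz loop $\Gamma_e$ on $[0,1]$ all of whose exact sweeps end at $e$. An exact sweep of a path within $\eta$ of $\Gamma_e$ is an $(\eta,\eta)$-sweep of $\Gamma_e$. By (5), it ends within $C\sqrt\eta$ of $e$, with $C$ independent of $e$.

*Construction of $p$.* This is the usual argument of coupling from the past. For each $\eta$, some lift of $N|_{[0,1]}$ is within $\eta$ of $\Gamma_e$ with positive probability. By ergodicity, such windows occur arbitrarily far in the past. Distances between sweeps never increase, so $d_L(s)\to0$.

The endpoint sets for the windows $[s-L,s]$ are nonempty, compact and nested. They shrink to a point $p(s)$, and these points form the unique exact sweep on $\mathbb R$. Changing the sign of $Y$ changes the sign of $p$. Hence $S$, $Yp^{-1}$, $d_L$ and $n_L$ are stationary functions of the past of $N$. Since $e$ was arbitrary, $S(0)$ has full support.

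*The bounds (6).* The count $n$ is subadditive, and $\mathbb En_1(0)<\infty$ because the $\frac13$-Hölder norm of $Y$ on a unit interval has all moments. This gives the first bound.

For the second, we use a consequence of Girsanov's theorem. Given a tolerance and a Lipschitz bound, there is $\alpha>0$ with the following property: for any path on a unit interval that obeys this bound and starts at the current value of $Y$, the diffusion follows it within the tolerance with probability at least $\alpha$.

Put $\vartheta=1/200$. Take two exact sweeps $q,q'$ from given points at time $0$, and let $\Delta=q-q'$. With probability at least $\alpha$, following the loop $\Gamma_{Y(0)}$ brings $Y(1),q(1),q'(1)$ within $\vartheta$ of $Y(0)$. If $r=|\Delta(1)|>0$, define the orthonormal vectors

$$
u=\frac{\Delta(1)}r,\qquad w=\frac{q(1)+q'(1)}{|q(1)+q'(1)|}.
$$

Both sweeps are then within $2\vartheta$ of $w$. On $[1,2]$, consider the path that goes geodesically from $Y(1)$ to $w$ and then along $w\cos\theta+u\sin\theta$ up to $\theta=\pi/2+10\vartheta$. With conditional probability at least $\alpha$, $Y$ follows this path within $\vartheta$.

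On this event, neither sweep moves before $\theta=\pi/2-10\vartheta$, because $\sin10\vartheta>3\vartheta$. At that time $\langle\Delta,Y\rangle>0$, and afterwards $|Y-u|\le11\vartheta$.

While $\langle\Delta,Y\rangle>0$, we have $\langle q,Y\rangle>\langle q',Y\rangle\ge0$, so $q$ stays at rest. It cannot stay at rest until time $2$, because $\langle q(1),Y(2)\rangle<0$. Hence there is a first subsequent time $s$ with $\langle\Delta(s),Y(s)\rangle=0$. Writing $l=\ell'[1,s]$,

$$
\Delta(s)=ru-\int_1^sY\,d\ell'=(r-l)\,Y(s)+E,\qquad |E|\le22\vartheta\,(r+l).
$$

Orthogonality gives $|r-l|\le|E|$ and $|\Delta(s)|\le|E|$. It follows that $l\le2r$ and $|\Delta(2)|\le|\Delta(s)|\le r/2$. Therefore

$$
\mathbb E|\Delta(2)|\le(1-\alpha^2/2)\,|\Delta(0)| .
$$

By the Markov property, $\mathbb E|\Delta(L)|\le Ce^{-4\lambda L}$ for some $\lambda>0$, uniformly in the starting points. Cover the initial hemisphere by an $\eta$-net with at most $C\eta^{-3}$ points. Since distances never increase,

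$$
\mathbb E\,d_L(0)\le2\eta+C\eta^{-3}e^{-4\lambda L}.
$$

Taking $\eta=e^{-\lambda L}$ proves (6). ∎
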